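\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Version Age with Contact Mobility in Transitive Gossip Networks, up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gossip network of $n$ mobile nodes is considered. A source generates new versions at rate $\lambda_e$ and pushes them uniformly at total rate $\lambda$. Each node gossips at total rate at most $\lambda$, and every pair, the source included, meets at rate $\lambda/f(n)$. All events are Poisson. Hasan and Arafa bounded the order of the version age in this model for two topologies and three choices of $f$. We determine the age up to an additive constant for every node-transitive topology, every $f$ and every $n$. It exceeds the value given by one scalar integral equation by at least $0$ and at most $\frac{7}{12}\frac{\lambda_e}{\lambda}\frac{f}{n+f}$. The constant $7/12\approx0.583$ cannot be replaced by anything below Euler's constant $\gamma\approx0.577$. For arbitrary topologies and $f\le n$, the same equation gives the network-average age within a factor $1+\mathcal{O}(1/\sqrt{\ln n})$. This range is sharp: for $f=cn$ with any $c>1$, the equation is off by a constant factor on some topologies. As applications, we obtain the age with its leading constant on rings, wrap-around grids and clustered networks, in explicit ranges of $f$.
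\end{abstract}

\section{Introduction}

Vehicles, drones and sensors act on local copies of a changing status, and a copy is useful only while it is recent. Such devices refresh their copies over fixed links, and also whenever they happen to meet.

The Age of Information \cite{kaul} measures staleness in time. Its counterpart for gossip networks, the version age, counts missed versions. Yates \cite{yates} used Stochastic Hybrid Systems (SHS) to derive a recursion for its mean, and showed that it is $\Theta(n)$ in the disconnected (DC) network and $\Theta(\ln n)$ in the fully connected (FC) network. Rings and clusters are treated in \cite{clustered}, and rings with renewal updates in \cite{renewal}. Maranzatto and Michelen \cite{mm} identified the age with a first passage time and found its order on every static graph of bounded degree. Mobility has been modeled through exchanges of position \cite{exchange} and through a drone that visits cells \cite{drone}.

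Hasan and Arafa \cite{ha} introduced \emph{contact mobility}, in which each pair meets at rate $\lambda/f(n)$ and both parties keep the fresher version. Their main result \cite[Lemma~1]{ha} concerns the DC and FC networks. It bounds the age by $\mathcal{O}(\ln n)$, $\mathcal{O}((\ln n)^2/n)$ and $\mathcal{O}(\ln n/n)$ for $f=n$, $c\ln n$ and $c$, respectively. In these two networks the age of a set of nodes depends only on its size, so the recursion has $n$ unknowns. In general it has $2^n-1$. The degree-dependent bounds of \cite{mm} do not resolve this, since contacts link every pair.

This leads to our question: \emph{how precisely can the age of a mobile network be computed from the behavior of its gossip links alone?} We compare the age with the solution of a scalar integral equation, whose only topological input is the growth of a gossip neighborhood without mobility. The results are as follows.
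\begin{itemize}
\item On every transitive topology and at every mobility rate, the equation is correct to within $\frac{7}{12}\lambda_e/\lambda$ versions, even when the age is a power of $n$ (Theorem~\ref{thm:main}).
\item On arbitrary topologies, it gives the network-average age asymptotically when $f\le n$, which covers all three scalings of \cite{ha}. It can fail for $f=cn$ with any $c>1$ (Theorem~\ref{thm:general}).
\item On transitive topologies, the mean growth alone locates the age within an explicit window (Theorem~\ref{thm:window}). This yields sharp scaling laws (Corollary~\ref{cor:scaling}).
\end{itemize}

Mean-field equations of this type, and the branching processes behind them, are not new. They arise for epidemics with local and global contacts \cite{ball} and for age under opportunistic contacts \cite{chaintreau}. The closest work concerns a single rumor on a torus with long-range calls. Aldous \cite{aldous} derived an integral equation for it heuristically. Chatterjee and Durrett \cite{cd} and Barbour and Reinert \cite{br} proved limit theorems for continuum versions in which local growth is deterministic. We take from \cite{cd,br} the construction of a branching system of freely overlapping regions. Keliger and R\'ath \cite{kr} use a related backward branching construction to bound errors in node-level mean-field approximations. Our contribution is the error analysis: an exact identity for the effect of overlaps, and bounds on that effect that hold for finite $n$ and are uniform in the topology.

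\section{System Model}

We use the model of \cite{ha} with full mobility and uniform source and contact rates, and allow general gossip links. The source is node $0$, and the other nodes form $\mathcal{N}=\{1,\dots,n\}$, $n\ge2$. The following events occur as independent Poisson processes.
\begin{itemize}
\item The source generates a new version at rate $\lambda_e$, and pushes its current version to each node at rate $\lambda/n$.
\item Node $i$ gossips to node $j\ne i$ at rate $\lambda_{ij}\ge0$, where $\sum_j\lambda_{ij}\le\lambda$ and $\lambda_{ii}=0$.
\item Each pair in $\{0\}\cup\mathcal{N}$ meets at rate $\mu=\lambda/f$, where $f=f(n)>0$, and shares versions in both directions.
\end{itemize}
A node keeps the newest version it has seen. Its age $\Delta_i(t)$ is the number of versions by which it trails the source. For nonempty $S\subseteq\mathcal{N}$, let
\[
\tilde v_S=\lim_{t\to\infty}\E\min_{i\in S}\Delta_i(t),\qquad \tilde v_i=\tilde v_{\{i\}},\qquad \bar v=\frac1n\sum_i\tilde v_i .
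\]

We call the matrix $(\lambda_{ij})$ the \emph{topology}. An automorphism is a permutation of $\mathcal{N}$ that preserves it. The topology is \emph{transitive} if any node can be mapped to any other by an automorphism. Examples include the DC and FC networks, rings, wrap-around grids, hypercubes and disjoint FC clusters of equal size. Transitive topologies may be directed, weighted or disconnected. In the named examples other than DC, each node divides the rate $\lambda$ equally among its neighbors.

Throughout, we write
\begin{equation}\label{eq:param}
\beta=n\mu,\qquad \sigma=\frac{\lambda}{n}+\mu,\qquad R=\frac{\beta}{\sigma}=\frac{n^2}{n+f},\qquad
\eps=\frac{\lambda_e}{n\sigma}=\frac{\lambda_e}{\lambda}\,\frac{f}{n+f}.
\end{equation}
Thus $\sigma$ is the rate at which a node hears directly from the source, $n\sigma=\lambda+\beta$, and $\eps<\lambda_e/\lambda$. In asymptotic statements $\lambda$ and $\lambda_e$ are fixed.

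\section{SHS Framework \& Main Results}

Our starting point is the SHS recursion of Hasan and Arafa, which extends that of \cite{yates}.

\begin{proposition}[{\cite[Proposition~1]{ha}}]\label{prop:shs}
For every nonempty $S\subseteq\mathcal{N}$,
\begin{equation}\label{eq:shs}
\lambda_e=\sigma|S|\,\tilde v_S+\sum_{x\in S}\sum_{j\notin S}(\lambda_{jx}+\mu)\bigl(\tilde v_S-\tilde v_{S\cup\{j\}}\bigr).
\end{equation}
\end{proposition}

We split the right side of \eqref{eq:shs} among the nodes of $S$ by defining
\begin{equation}\label{eq:omega}
\omega_x(S)=\frac{1}{\lambda_e}\Bigl[\sigma\tilde v_S+\sum_{j\in\mathcal{N}}(\lambda_{jx}+\mu)\bigl(\tilde v_S-\tilde v_{S\cup\{j\}}\bigr)\Bigr].
\end{equation}
Both $\tilde v_S$ and $\tilde v_S-\tilde v_{S\cup\{j\}}=\lim_t\E(\min_{i\in S}\Delta_i(t)-\Delta_j(t))^+$ are nonnegative and nonincreasing in $S$. Therefore
\begin{equation}\label{eq:weights}
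\sum_{x\in S}\omega_x(S)=1,\qquad 0\le\omega_x(S')\le\omega_x(S)\quad\text{for }x\in S\subseteq S'.
\end{equation}
These two properties are all that we will need to estimate the weights. The unsplit identity, together with monotonicity of mean hitting times, is used for variance bounds in \cite{aldousweak}.

The \emph{cone} $(B^i_u)_{u\ge0}$ of node $i$ is the Markov chain on subsets of $\mathcal{N}$ that starts at $\{i\}$ and, in state $B$, adds $j\notin B$ at rate $\sum_{x\in B}\lambda_{jx}$. It describes the nodes whose information from $u$ time units ago has reached $i$ by gossip alone. Equivalently, give each gossip link an independent exponential length with the rate of that link. Then $B^i_u$ is the set of nodes with a path to $i$ of length at most $u$. The cone does not depend on $f$.

Consider the equation
\begin{equation}\label{eq:mf}
q_i(t)=\E\exp\Bigl(-\int_0^t|B^i_u|\,\bigl[\sigma+\beta\bigl(1-q(t-u)\bigr)\bigr]\,du\Bigr),\qquad q=\frac1n\sum_iq_i .
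\end{equation}
Averaging over $i$ gives a closed equation for the single function $q$. The ages that it predicts are
\[
w_i=\lambda_e\int_0^\infty q_i(t)\,dt,\qquad \bar w=\frac1n\sum_iw_i .
\]

\begin{proposition}\label{prop:lower}
For every topology and every $f$, equation \eqref{eq:mf} has a unique measurable solution with values in $[0,1]$. Moreover,
\begin{equation}\label{eq:basic}
w_i\le\tilde v_i,\qquad w_i\le\frac{\lambda_e}{\beta}\ln(1+R),\qquad \bar w\ge\eps(\ln n-1).
\end{equation}
\end{proposition}

In a transitive topology $\tilde v_i$ and $w_i$ do not depend on $i$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every transitive topology, every $n\ge2$ and every $f>0$,
\begin{equation}\label{eq:main}
w_1\le\tilde v_1\le w_1+\frac{7}{12}\,\frac{\lambda_e}{\lambda}\,\frac{f}{n+f}.
\end{equation}
In the DC network with $f=o(n/\ln n)$, we have $(\tilde v_1-w_1)/\eps\to\gamma=0.5772\ldots$ Hence $7/12$ cannot be replaced by any constant below $\gamma$.
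\end{theorem}

Without symmetry, the validity of \eqref{eq:mf} has a threshold at $f=n$, where the contact rate of a node equals its gossip budget.

\begin{theorem}\label{thm:general}
The following hold without the assumption of transitivity.
\begin{enumerate}
\item[(a)] If $f<n$, then $0\le\tilde v_i-w_i\le 2\eps\,n/(n-f)$ for every topology and node.
\item[(b)] If $f\le n$, then $\sqrt{w_i}\le\sqrt{\tilde v_i}\le\sqrt{w_i}+\sqrt{2\eps}$ for every topology and node. Consequently $\bar v=(1+\mathcal{O}(1/\sqrt{\ln n}))\,\bar w$, uniformly over topologies.
\item[(c)] If $f=cn$ with $c>1$ fixed, there is a sequence of topologies with $\lambda_{ij}=\lambda_{ji}$ for which $\liminf_n\bar v/\bar w>1$.
\end{enumerate}
\end{theorem}

All proofs are in the Appendix. The idea is that \eqref{eq:mf} describes a branching system of independent cones that may overlap. We evaluate the \emph{true} age $\tilde v_S$ on the union of these cones. This expresses the error exactly as the overlap, weighted by $\omega$ and integrated over time. The weights sum to one and decrease as the union grows. So in a transitive topology, a randomly placed cone of size $k$ contributes at most $k/n$ on average, whatever its shape.

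\section{Age Scaling with Contact Mobility}

We first record what elementary comparisons give. Raising a transmission or contact rate cannot raise any age, by the coupling in \cite[Section~IV]{ha}. Suppose all node-to-node and source-to-node rates equal $r$, and let $v_{(j)}$ be the age of a $j$-set. The recursion becomes $(n-j+1)v_{(j)}=\lambda_e/(jr)+(n-j)v_{(j+1)}$. It telescopes to the classical value $v_{(1)}=\lambda_eH_n/(nr)$, where $H_n$ is the harmonic number (cf.\ \cite{janson,yates}). Comparing with $r=\mu$, $\sigma$ and $\sigma n/(n-1)$ gives
\begin{equation}\label{eq:dcfc}
\Bigl(1-\frac1n\Bigr)\eps H_n\le\tilde v_1^{\rm FC}\le\eps H_n\le\tilde v_1^{\rm DC}\le\Bigl(1+\frac fn\Bigr)\eps H_n .
\end{equation}
Every topology has $\bar v\le\tilde v_1^{\rm DC}$. With \eqref{eq:basic}, it follows that $\bar v\sim\frac{\lambda_e}{\lambda}\frac{f\ln n}{n}$ on every topology when $f=o(n)$. The topology can therefore affect the leading term only when $f$ is of order $n$ or larger.

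To treat that range, let $b(u)=\frac1n\sum_i\E|B^i_u|$ be the mean cone size, and let $m$ solve the linearization of \eqref{eq:mf},
\begin{equation}\label{eq:lin}
m(t)=\int_0^tb(u)\bigl[\sigma+\beta m(t-u)\bigr]\,du .
\end{equation}
The function $m$ is convex and increases from $0$ to $\infty$. Define $t_*$ by $m(t_*)=1$, and put $D=\int_0^{t_*}m(t)\,dt\le t_*/2$.

\begin{theorem}\label{thm:window}
For every transitive topology, every $n\ge2$ and every $f>0$,
\[
\lambda_e(t_*-D)\le\tilde v_1\le\lambda_e(t_*+6D)+\tfrac{7}{12}\eps .
\]
\end{theorem}

For grids we use the shape theorem \cite{richardson,cox} in the following form. If the edges of $\mathbb{Z}^d$ have independent exponential lengths of rate $1/(2d)$, then almost surely the ball of radius $u$ about the origin has $(\kappa_d+o(1))u^d$ points as $u\to\infty$. Here $\kappa_d\in(0,\infty)$ is a constant, and $\kappa_1=1$.

\begin{corollary}\label{cor:scaling}
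The age scales as follows.
\begin{enumerate}
\item[(a)] Let the topology be transitive, with $b(2u)\le\Gamma b(u)$ for all $u\ge0$, and let $f\le n^2$. If $\rho>0$ solves $\beta\int_0^\infty e^{-\rho u}b(u)\,du=1$, then
\[
\tilde v_1=\frac{\lambda_e}{\rho}\bigl(\ln(1+R)+\mathcal{O}(1)\bigr),
\]
where the implied constant depends only on $\Gamma$.
\item[(b)] On the ring, uniformly for $f\le n^2$,
\[
\tilde v_1=\frac{\lambda_e}{\lambda}\,\frac{2f}{n+\sqrt{n^2+4nf}}\,\bigl(\ln(1+R)+\mathcal{O}(1)\bigr).
\]
\item[(c)] On the wrap-around grid of fixed dimension $d$ and side $n^{1/d}$, if $f/n\to\infty$ and $f/n^2\to0$, then
\[
\tilde v_1\sim\frac{\lambda_e}{\lambda}\Bigl(\frac{f}{d!\,\kappa_d\,n}\Bigr)^{1/(d+1)}\ln\frac{n^2}{f}.
\]
\item[(d)] Let the network consist of disjoint FC clusters of common size $n^{\xi+o(1)}$, and let $f=n^{1+\delta+o(1)}$, where $0<\delta<\xi<1$ are fixed. If $(1-\delta)/(\xi-\delta)$ is not an integer, then
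\[
\tilde v_1\sim\frac{\lambda_e}{\lambda}\Bigl(1+\delta\Bigl\lfloor\frac{1-\delta}{\xi-\delta}\Bigr\rfloor\Bigr)\ln n .
\]
\end{enumerate}
\end{corollary}

At $f=n$, where \cite{ha} gives $\mathcal{O}(\ln n)$, the coefficient of $\frac{\lambda_e}{\lambda}\ln n$ is thus $1$ for the DC network, $(\sqrt5-1)/2$ for the ring, and $1/2$ for the FC network. In each case the remainder is bounded.

\subsection{Contact Mobility vs.~Static Gossip}

The static $d$-dimensional grid has age $\Theta(n^{1/(d+1)})$ \cite{mm}. In the range of part (c), mobility multiplies this by a factor of order $(f/n^2)^{1/(d+1)}\ln(n^2/f)$, which tends to zero. The total rate of meetings in the network is about $\lambda n^2/(2f)$. So mobility lowers the order of the age as soon as this \emph{total} rate diverges, however slowly.

Clustered networks behave differently. The coefficient in part (d) is a step function of the cluster size exponent $\xi$. Between two steps, enlarging the clusters by a power of $n$ leaves the leading term unchanged.

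\section{Mobility Cost Optimization}

Hasan and Arafa choose $\lambda$ to minimize $J_\alpha(\lambda)=\alpha\tilde v_1+(1-\alpha)\lambda$, where $\alpha\in(0,1)$ and all push, gossip and contact rates are proportional to $\lambda$. By \eqref{eq:shs}, $\tilde v_1=K/\lambda$ for some $K$ independent of $\lambda$, so the optimum is $\lambda^*=\sqrt{\alpha K/(1-\alpha)}$. Using an estimate $K_0$ in place of $K$ multiplies the optimal cost by
\[
\tfrac12\bigl(\sqrt{K/K_0}+\sqrt{K_0/K}\bigr).
\]
The estimate in \cite{ha} is an upper bound for the DC network. On the FC network with $f=n$ it has $K_0/K\to2$, so this factor tends to $3/\sqrt8$.

Take instead $K_0=\lambda w_1$. By \eqref{eq:basic} and \eqref{eq:main}, $1\le K/K_0\le1+7/(12(\ln n-1))$ for $n\ge3$. The resulting cost is within a factor $1+\mathcal{O}(1/\ln^2n)$ of the optimum, uniformly over transitive topologies, $f$ and $\alpha$.

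\section{Conclusion}

We determined the version age under contact mobility up to an additive constant, for all transitive topologies and all mobility rates. For arbitrary topologies, the same equation gives the network-average age asymptotically when $f\le n$, and can fail when $f=cn$ with $c>1$. Two questions remain open: where the best constant in \eqref{eq:main} lies in $[\gamma,7/12]$, and what should replace \eqref{eq:mf} in non-transitive networks with $f>n$.

\section*{Appendix}

We repeatedly use the compensation formula for a non-explosive Markov jump process. It says that the expected sum of a nonnegative function over the jumps equals the expected time integral of that function weighted by the jump rates. Convolution on $[0,\infty)$ is denoted by $*$.

\subsection{The Branching System and the Error Identity}

Start one cone, the root, at node $i$. A cone of current size $k$ gives birth to a new cone at rate $\beta k$, and emits a \emph{mark} at rate $\sigma k$. Each new cone starts at a uniform node and grows independently of the others. The system does not explode, since each cone has at most $n$ nodes.

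Let $A_1(t),A_2(t),\dots$ be the cones present at time $t$, in order of birth. Let $U_t$ be their union, $N_x(t)$ the number of them that contain $x$, and $Z_t=\sum_xN_x(t)$ their total size. Let $\zeta$ be the time of the first mark. Marks occur at rate $\sigma Z_t\ge\sigma$, so $\E\zeta<\infty$ and
\begin{equation}\label{eq:volume}
\E\int_0^\zeta\sigma Z_t\,dt=1 .
\end{equation}

\begin{lemma}\label{lem:identity}
The unique solution of \eqref{eq:mf} is $q_i(t)=\Prob(\zeta>t)$. Moreover,
\begin{equation}\label{eq:identity}
\tilde v_i-w_i=\lambda_e\,\E\int_0^\zeta\sum_{x\in U_t}\bigl(N_x(t)-1\bigr)\,\omega_x(U_t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Define $q_i(t)=\Prob(\zeta>t)$ and condition on the growth of the root. Its own marks, together with those of its children whose families emit a mark by time $t$, form a Poisson process on $[0,t]$. The intensity at time $u$ is $|B^i_u|[\sigma+\beta(1-q(t-u))]$. This gives \eqref{eq:mf}. Two solutions $q,\hat q$ satisfy $|q-\hat q|(t)\le n\beta\int_0^t|q-\hat q|$, so they coincide by Gronwall's inequality. In particular $w_i=\lambda_e\E\zeta$.

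A node $j\notin U_t$ enters the union through the growth of a cone at rate $\sum_xN_x\lambda_{jx}$, and through a birth at rate $\beta Z_t/n=\mu\sum_xN_x$. Marks occur at rate $\sigma\sum_xN_x$. The process $\tilde v_{U_t}\mathbf{1}\{t<\zeta\}$ decreases by jumps from $\tilde v_i$ to $0$. The compensation formula and \eqref{eq:omega} therefore give
\[
\tilde v_i=\lambda_e\,\E\int_0^\zeta\sum_{x\in U_t}N_x(t)\,\omega_x(U_t)\,dt .
\]
By \eqref{eq:weights}, replacing $N_x(t)$ with $1$ on the right gives $\lambda_e\E\zeta=w_i$. Subtracting proves \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Lemma~\ref{lem:identity} gives existence, uniqueness and $w_i\le\tilde v_i$. In the DC network, \eqref{eq:mf} reads $q'=-(\sigma+\beta(1-q))q$, with solution
\begin{equation}\label{eq:qdc}
q_{\rm DC}(t)=\frac{\beta+\sigma}{\beta+\sigma e^{(\beta+\sigma)t}},\qquad\int_0^\infty q_{\rm DC}(t)\,dt=\frac{\ln(1+R)}{\beta}.
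\end{equation}
Suppressing the growth of the cones can only delay $\zeta$. Hence $q_i\le q_{\rm DC}$ in every topology, which proves the second bound.

For a cone started at a uniform node, let $\pi_x(u)$ be the probability that it contains $x$ at time $u$. Then $\pi_x(0)=1/n$ and $\pi_x'\le\sum_y\lambda_{xy}\pi_y$. If every node gossips at total rate at most $\lambda'$, Gronwall's inequality gives
\begin{equation}\label{eq:pi}
\max_x\pi_x(u)\le e^{\lambda'u}/n .
\end{equation}
In particular $b(u)\le e^{\lambda u}$.

Now start the root at a uniform node, let the system continue after $\zeta$, and put $G(t)=\E Z_t$. Then $G=b+\beta\,b*G$, so $G(t)\le e^{(\lambda+\beta)t}$. The solution of \eqref{eq:lin} is $m(t)=\sigma\int_0^tG$, the expected number of marks by time $t$. It is convex because $G$ is nondecreasing. By Markov's inequality,
\begin{equation}\label{eq:markov}
1-q(t)\le m(t)\le e^{(\lambda+\beta)t}/n .
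\end{equation}
Integrating over $[0,\ln n/(\lambda+\beta)]$ gives the third bound.
\end{proof}

\subsection{Transitive Networks}

\begin{lemma}\label{lem:overlap}
Let $A_1,\dots,A_k$ be independent nonempty random subsets of $\mathcal{N}$ with $\Prob(x\in A_a)=p_a$ for all $x$. Let $U$ be their union, let $N_x$ count the sets that contain $x$, and put $z=\sum_ap_a$. Then
\[
\E\sum_{x\in U}(N_x-1)\,\omega_x(U)\le\sum_ap_a\Bigl(\frac12+\frac{z-p_a}{12}\Bigr).
\]
\end{lemma}

\begin{proof}
For a nonempty index set $I$, define $U^I$ and $N^I_x$ using only the sets indexed by $I$. For a function $h$ on the positive integers, put
\[
\langle h\rangle_I=\E\sum_{x\in U^I}h(N^I_x)\,\omega_x(U^I),\qquad \hat h(j)=\frac{h(j+1)}{j+1}.
\]
By \eqref{eq:weights}, $\langle1\rangle_I=1$. Suppose that $h\ge0$ and $h(1)=0$. If $|I|=1$, then $\langle h\rangle_I=0$. If $|I|\ge2$, we share $h(N^I_x)$ equally among the sets that contain $x$, and obtain
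\[
\langle h\rangle_I=\sum_{a\in I}\E\sum_{x\in U^{I\setminus a}}\mathbf{1}\{x\in A_a\}\,\hat h\bigl(N_x^{I\setminus a}\bigr)\,\omega_x(U^I).
\]
By \eqref{eq:weights}, $\omega_x(U^I)\le\omega_x(U^{I\setminus a})$. After this replacement, $A_a$ appears only in the indicator. Independence gives
\begin{equation}\label{eq:peel}
\langle h\rangle_I\le\sum_{a\in I}p_a\,\langle\hat h\rangle_{I\setminus a}.
\end{equation}

Take $h_1(j)=j-1$ and $h_2(j)=\frac{j-1}{2(j+1)}$. Then
\[
\hat h_1=\tfrac12+h_2,\qquad \hat h_2(j)=\frac{j}{2(j+1)(j+2)}\le\frac1{12},
\]
where the inequality is equivalent to $(j-1)(j-2)\ge0$. Applying \eqref{eq:peel} to $h_2$ shows that $\langle h_2\rangle_I\le\frac1{12}\sum_{a\in I}p_a$ for every nonempty $I$. Applying \eqref{eq:peel} to $h_1$ then proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By transitivity we may start the root at a uniform node. The growth trajectories of the cones are then i.i.d., their law is invariant under automorphisms, and births and marks depend on them only through their sizes. So the law of the system is unchanged if we apply an independent uniform automorphism to each cone.

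Do this, fix $t$, and condition on everything except these automorphisms. The conditioning determines $\zeta$ and all cone sizes. The cones at time $t$ are conditionally independent, and cone $a$ contains any given node with probability $p_a=|A_a(t)|/n\ge1/n$. Lemmas~\ref{lem:identity} and~\ref{lem:overlap} give
\[
\tilde v_1-w_1\le\lambda_e\,\E\int_0^\zeta\frac{Z_t}{n}\Bigl(\frac12+\frac{Z_t-1}{12n}\Bigr)dt
=\eps\Bigl(\frac12+\frac{\E(Z_\zeta-1)}{12n}\Bigr).
\]
The equality is the compensation formula for the first mark.

In a transitive topology, the incoming gossip rate of each node equals its outgoing rate, so it is at most $\lambda$. Thus $Z_t$ makes unit jumps at rate at most $(\lambda+\beta)Z_t=n\sigma Z_t$. By \eqref{eq:volume}, $\E(Z_\zeta-1)\le n$. This proves \eqref{eq:main}.

In the DC network with $f=o(n/\ln n)$, \eqref{eq:dcfc} gives $\tilde v_1/\eps=H_n+o(1)$. By \eqref{eq:qdc}, $w_1/\eps=(1+f/n)\ln(1+R)=\ln n+o(1)$. The difference tends to $\gamma$.
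\end{proof}

\subsection{Arbitrary Networks with $f(n)\le n$}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a) and (b)]
We show that if every node gossips at total rate at most $\lambda'<\beta$, then
\begin{equation}\label{eq:subcritical}
\tilde v_i-w_i\le2\eps\,\frac{\beta}{\beta-\lambda'}.
\end{equation}
Part (a) is the case $\lambda'=\lambda$.

Let $U^{<a}_t$ be the union of the cones born before cone $a$. Charging each node to all but the oldest of the cones that contain it, and using \eqref{eq:weights}, we get
\begin{equation}\label{eq:older}
\sum_{x\in U_t}(N_x(t)-1)\,\omega_x(U_t)\le\sum_{a\ge2}\ \sum_{x\in U_t^{<a}}\mathbf{1}\{x\in A_a(t)\}\,\omega_x(U_t^{<a}).
\end{equation}
Suppose that cone $a$ is born at time $s<\zeta$. Condition on $s$ and the history before it, and let $k=Z_{s-}$. Delete cone $a$ and its descendants. The remaining system evolves independently of cone $a$, and it determines $U^{<a}$. With its gossip growth suppressed, it consists of $k$ independent DC systems. It therefore stays unmarked for a further time $u$ with probability at most $q_{\rm DC}(u)^k$.

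Given the remaining system, the expectation of the $a$th term of \eqref{eq:older} at time $s+u$ is at most $e^{\lambda'u}/n$, by \eqref{eq:pi} and \eqref{eq:weights}. The event $\zeta>s+u$ requires the remaining system to stay unmarked. Summing over births, which occur at rate $\beta Z_s$, we obtain from \eqref{eq:identity} that
\begin{equation}\label{eq:births}
\tilde v_i-w_i\le\lambda_e\int_0^\infty\frac{e^{\lambda'u}}{n}\,F(u)\,du,\qquad F(u)=\E\int_0^\zeta\beta Z_s\,q_{\rm DC}(u)^{Z_s}\,ds .
\end{equation}

By \eqref{eq:volume}, $F(u)\le R$. Also, $Z$ never decreases, and when $Z=k$ a birth or a mark occurs at rate $(\beta+\sigma)k$. The expected time spent at $Z=k$ before $\zeta$ is thus at most $1/((\beta+\sigma)k)$. By \eqref{eq:qdc},
\[
F(u)\le\frac{\beta}{\beta+\sigma}\sum_{k\ge1}q_{\rm DC}(u)^k=\frac{R}{e^{(\beta+\sigma)u}-1}.
\]
Since $\min\{1,1/(y-1)\}\le2/y$ for $y>1$, the two bounds give $F(u)\le2Re^{-\beta u}$. Substituting in \eqref{eq:births} proves \eqref{eq:subcritical}.

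For (b) we have $\beta\ge\lambda$. Multiply all gossip rates by $\theta\in(0,1)$, keeping $\beta$ and $\sigma$ fixed, and call the resulting quantities $\tilde v_i^\theta$ and $w_i^\theta$. In the branching system of this slower network, retain each birth and each mark independently with probability $\theta$, discarding the families of the rejected births. This delays $\zeta$, and it produces the original system run at speed $\theta$. Hence $w_i^\theta\le w_i/\theta$. By monotonicity and \eqref{eq:subcritical},
\[
\tilde v_i\le\tilde v_i^\theta\le\frac{w_i}{\theta}+\frac{2\eps}{1-\theta}.
\]
The minimum over $\theta$ is $(\sqrt{w_i}+\sqrt{2\eps})^2$.

Finally, \eqref{eq:basic} and $\beta\ge\lambda$ give $w_i\le2\eps\ln(1+n)$. Therefore $\tilde v_i-w_i\le\eps\,(4\sqrt{\ln(1+n)}+2)$ for every $i$, while $\bar w\ge\eps(\ln n-1)$.
\end{proof}

\subsection{A Counterexample with $f(n)=cn$, $c>1$}

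In this subsection $\lambda=\lambda_e=1$, which loses no generality. In an FC cluster of size $M$, a cone of size $k$ grows at rate $k(M-k)/(M-1)$. For $1\le e^u\le M/2$, the time to reach size $\lceil e^u\rceil$ has mean at most $\sum_{k<e^u}(\frac1k+\frac1{M-k})\le u+2$ and variance at most $\sum_k4/k^2<7$. By Chebyshev's inequality, each node $j$ of the cluster satisfies
\begin{equation}\label{eq:cluster}
\Prob\bigl(|B^j_{u+6}|\ge e^u\bigr)\ge\tfrac12,\qquad 0\le u\le\ln(M/2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}(c)]
Here $\beta=1/c<1$ and $\sigma=(1+\beta)/n$. Put $L=\ln n$, $\delta=(1-\beta)/4$ and $M=\lceil n^{2/3}\rceil$. Let $C$ be the union of $\lceil n^{1/3-\delta}\rceil$ disjoint FC clusters of size $M$, so that $|C|\sim n^{1-\delta}$. The other nodes have no gossip links. We show that each $i\notin C$ has
\begin{equation}\label{eq:gap}
w_i\le(1+\delta+\delta/\beta)L+\mathcal{O}(1),\qquad \tilde v_i\ge(1+2\delta/\beta-o(1))L .
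\end{equation}
This suffices, because $\delta/\beta>\delta$, $|C|=o(n)$, and every $w_j$ is $\mathcal{O}(L)$ by \eqref{eq:basic}.

\emph{Upper bound on $w_i$.} The function $\nu=\sigma+\beta(1-q)$ is nondecreasing and at least $1/n$. Take $u=(1+\delta)L/2$, so that $e^u=o(M)$. Restricting the integral in \eqref{eq:mf} to $[u+6,u+7]$ and using \eqref{eq:cluster}, we get
\[
1-q_j(t+u+7)\ge\tfrac12\bigl(1-\exp(-e^u\nu(t))\bigr),\qquad j\in C,\ t\ge0 .
\]
Thus $\nu(t+u+7)\ge c_1n^{-\delta}\min\{1,e^u\nu(t)\}$ for a constant $c_1>0$. Applying this twice from $t=0$ gives $\nu(t_0)\ge c_2n^{-\delta}$, where $t_0=(1+\delta)L+14$ and $c_2>0$ is constant.

All nodes outside $C$ have the same $q_i$, and $q_i'=-\nu q_i$. Also $\nu\ge\beta'(1-q_i)$ with $\beta'=\beta(1-|C|/n)$. The substitution $y=1-q_i(t)$ gives
\[
w_i\le t_0+\int_0^1\frac{dy}{\max\{c_2n^{-\delta},\beta'y\}}=t_0+\frac{\delta L}{\beta}+\mathcal{O}(1).
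\]

\emph{Lower bound on $\tilde v_i$.} As in \cite{mm}, we use first passage times. In addition to the gossip links, place a contact link of rate $\mu$ on each ordered pair of nodes, and a link of rate $\sigma$ from $0$ to each node. Give all links independent exponential lengths with their rates. By memorylessness, the mean distances from $0$ to the sets $S$ satisfy \eqref{eq:shs}, which has a unique solution. So $\tilde v_i=\E T$, where $T$ is the distance from $0$ to $i$.

Fix $\eta\in(0,\delta)$, and put $t_1=(\delta-\eta)L/\beta$ and $t=2t_1+(1-\eta)L$. It suffices to show that $\Prob(T\le t)\to0$, and then let $\eta\to0$. All paths below are self-avoiding.

The density of a link length is at most its rate. Summing over the number of links, the expected number of gossip-free paths with length in $ds$ is at most $\sigma e^{\beta s}ds$ from $0$ to a given node, and at most $\mu e^{\beta s}ds$ between two given nodes. Hence a path from $0$ to $i$ that avoids $C$ and has length at most $t$ exists with probability $\mathcal{O}(n^{2\delta+\beta-1})=o(1)$.

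Any other path splits, at its first and last nodes in $C$, into a head, a middle and a tail. The head and tail are gossip-free. The expected number of possible heads or tails of length at most $t_1$ is $\mathcal{O}(n^{-\delta}e^{\beta t_1})=\mathcal{O}(n^{-\eta})$. We may therefore restrict attention to heads and tails longer than $t_1$.

For middles that use only gossip links, we count pairs of endpoints. The expected number of ordered pairs in $C$, possibly equal, at gossip distance at most $s$ is at most
\[
|C|\min\{e^s,M\}\le|C|M^{1-\beta}e^{\beta s}.
\]
For middles that contain a contact link, we count paths. Give a link of rate $r$ the weight $r/(1+\eta)$. By the exponential Markov inequality, a path has length at most $s$ with probability at most $e^{(1+\eta)s}$ times the product of its weights. The gossip walks from a given node, including the empty walk, have total weight $W=(1+\eta)/\eta$ if the node is in $C$, and $1$ otherwise. Splitting at the contact links, the total weight of these middles is at most
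\[
(|C|W)^2\mu\sum_{k\ge0}\bigl(\mu(n+|C|W)\bigr)^k=\mathcal{O}(n^{1-2\delta}),
\]
because $\mu(n+|C|W)\to\beta<1$.

The three parts use distinct links and so are independent. We integrate over the lengths of the head and tail, and let $s\le(1-\eta)L$ be the length left for the middle. The remaining probability is at most
\[
\mathcal{O}\Bigl(\frac{L^2}{n^2}\Bigr)\max_{0\le s\le(1-\eta)L}e^{\beta(t-s)}\Bigl[n^{1-\delta}M^{1-\beta}e^{\beta s}+n^{1-2\delta}e^{(1+\eta)s}\Bigr]
=\mathcal{O}\Bigl(L^2\bigl[n^{\delta-(1-\beta)/3}+n^{-2\eta}\bigr]\Bigr).
\]
This tends to zero, which proves \eqref{eq:gap}.
\end{proof}

\subsection{Locating the Age from the Mean Cone Size}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
By Theorem~\ref{thm:main}, it suffices to show that $t_*-D\le\E\zeta\le t_*+6D$. The lower bound follows by integrating \eqref{eq:markov} over $[0,t_*]$.

Let $\mathbf{A}$ be a nonempty finite configuration of cones, with total size $Z$. Let $G_{\mathbf A}(t)$ be the expected total size at time $t$ when the system starts from $\mathbf A$ and marks are ignored. Then
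\[
G_{\mathbf A}=\sum_a\bigl(b_{A_a}+\beta\,b_{A_a}*G\bigr),
\]
where $b_A(u)$ is the mean size of a cone started from the set $A$. In the link-length description, that cone is the union of the cones of the nodes of $A$. By transitivity, $b\le b_A\le b_{A\cup\{j\}}\le b_A+b$. Hence every growth step or birth $\mathbf A\to\mathbf A'$ satisfies
\begin{equation}\label{eq:increment}
0\le G_{\mathbf A'}(t)-G_{\mathbf A}(t)\le G(t)\le G_{\mathbf A}(t).
\end{equation}
If $r(\mathbf A')$ denotes the rate of this transition, the backward equation is
\begin{equation}\label{eq:backward}
\frac{d}{dt}G_{\mathbf A}(t)=\sum_{\mathbf A'}r(\mathbf A')\bigl(G_{\mathbf A'}(t)-G_{\mathbf A}(t)\bigr).
\end{equation}

Define
\[
\tau(\mathbf A)=\min_{t\ge0}\Bigl\{t+\frac{1}{\sigma G_{\mathbf A}(t)}\Bigr\},\qquad
\Psi(\tau)=\int_0^\tau\bigl(1+\min\{1,2m(s)\}\bigr)\,ds .
\]
We claim that
\begin{equation}\label{eq:drift}
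\sigma Z\,\Psi(\tau(\mathbf A))+\sum_{\mathbf A'}r(\mathbf A')\bigl[\Psi(\tau(\mathbf A))-\Psi(\tau(\mathbf A'))\bigr]\ge1 .
\end{equation}
All terms are nonnegative by \eqref{eq:increment}. Let $t$ attain the minimum defining $\tau(\mathbf A)$. If $t=0$, then $\tau(\mathbf A)=1/(\sigma Z)$, and the first term is at least $1$.

If $t>0$, put $g=G_{\mathbf A}(t)$. First-order optimality gives $\frac{d}{dt}G_{\mathbf A}(t)=\sigma g^2$. Fix a transition and put $y=G_{\mathbf A'}(t)-g$, so that $0\le y\le G(t)\le g$. Then $\tau(\mathbf A')\le t+1/(\sigma(g+y))$. For every $s\ge t+1/(\sigma(g+y))$,
\[
m(s)\ge\sigma G(t)(s-t)\ge\frac{y}{2g},
\]
so $\Psi'(s)\ge1+y/g$. It follows that
\[
\Psi(\tau(\mathbf A))-\Psi(\tau(\mathbf A'))\ge\Bigl(1+\frac yg\Bigr)\Bigl(\frac1{\sigma g}-\frac1{\sigma(g+y)}\Bigr)=\frac{y}{\sigma g^2}.
\]
Summing with the rates and using \eqref{eq:backward} proves \eqref{eq:drift}.

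Let $\mathbf A_t$ be the configuration at time $t$. The process $\Psi(\tau(\mathbf A_t))\mathbf{1}\{t<\zeta\}$ decreases by jumps to $0$. The compensation formula and \eqref{eq:drift} give $\E\zeta\le\Psi(\tau(\mathbf A_0))$.

Since $m'=\sigma G$, we have $\tau(\mathbf A_0)\le t_*+1/m'(t_*)$. The convex function $m$ lies above its tangent at $t_*$. That tangent vanishes in $[0,t_*]$, because $m(0)=0$. Thus $D\ge1/(2m'(t_*))$, and
\[
\E\zeta\le\Psi(t_*+2D)\le(t_*+2D)+4D.\qedhere
\]
\end{proof}

\subsection{Rings, Grids and Clusters}

\begin{proof}[Proof of Corollary~\ref{cor:scaling}(a)]
All constants in this proof depend only on $\Gamma$. The increasing function $V=1+Rm$ satisfies $V=1+\beta\,b*V$. Let
\[
\chi(t)=\beta\int_0^\infty b(t+s)e^{-\rho s}\,ds ,
\]
which is nondecreasing with $\chi(0)=1$. The function $E(t)=e^{\rho t}$ satisfies $E=\chi+\beta\,b*E$. Locally bounded solutions of this renewal equation are unique, so
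\begin{equation}\label{eq:renewal}
e^{\rho t}=V(t)+\int_0^tV(t-s)\,d\chi(s).
\end{equation}
In particular $V(t)\le e^{\rho t}$.

Restricting the integral that defines $\rho$ to $u\ge1/\rho$ gives $\beta b(1/\rho)\le e\rho$. The hypothesis gives $b(u)\le\Gamma(1+\rho u)^p\,b(1/\rho)$ with $p=\log_2\Gamma$. Hence $\chi(t)\le C_1(1+\rho t)^p$. We can therefore choose $s_0=C_2/\rho$ so that
\[
\int_{s_0}^\infty e^{-\rho s}d\chi(s)\le\rho\int_{s_0}^\infty e^{-\rho s}\chi(s)\,ds\le\frac12 .
\]
Then \eqref{eq:renewal} gives $e^{\rho t}\le\chi(s_0)V(t)+e^{\rho t}/2$, so $V(t)\le e^{\rho t}\le C_3V(t)$.

Since $V(t_*)=1+R$, we get $\rho t_*=\ln(1+R)+\mathcal{O}(1)$. Since $f\le n^2$ implies $R\ge1/2$, we get $D\le e^{\rho t_*}/(\rho R)=\mathcal{O}(1/\rho)$. Finally, $b(u)\le e^{\lambda u}$ gives $\rho\le\lambda+\beta$, so $\eps\le\lambda_e/\rho$. Theorem~\ref{thm:window} completes the proof.
\end{proof}

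In the remaining parts we scale time so that $\lambda=1$ and $\beta=n/f$.

\begin{proof}[Proof of Corollary~\ref{cor:scaling}(b)]
The cone is an arc that grows at rate $1$ until it has $n$ nodes. So $b$ is concave, and (a) applies with $\Gamma=2$. Since $\rho\int_0^\infty e^{-\rho u}b(u)\,du=\sum_{k=0}^{n-1}(1+\rho)^{-k}$, the equation for $\rho$ is
\[
\rho^2=\beta(1+\rho)\bigl(1-(1+\rho)^{-n}\bigr).
\]
As $b\ge1$, we have $\rho\ge\beta\ge1/n$, so the last factor is at least $1/2$. This gives $\rho^2\ge1/(2n)$, so that factor is in fact $1-e^{-\Omega(\sqrt n)}$. Up to the same relative error, $\rho=(\beta+\sqrt{\beta^2+4\beta})/2$. Substituting in (a) gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scaling}(c)]
On the grid and on $\mathbb{Z}^d$, at most $(2d)^k$ self-avoiding paths of $k$ links end at a given node. Each has length at most $u$ with probability at most $(u/2d)^k/k!$. So the cone reaches graph distance $k$ by time $u$ with probability at most $u^k/k!$. Conversely, by Markov's inequality, a node within graph distance $u/(4d)$ lies in the cone with probability at least $1/2$. Hence $b(u)=\Theta(\min\{(1+u)^d,n\})$ uniformly, and (a) applies with $\Gamma$ depending only on $d$.

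The tail bound makes $u^{-d}$ times the cone size on $\mathbb{Z}^d$ uniformly integrable for $u\ge1$. By the shape theorem, its mean tends to $\kappa_d$. The cones on the grid and on $\mathbb{Z}^d$ can be coupled until they reach distance $\lfloor n^{1/d}/2\rfloor-1$. By the tail bound again, $b(u)\sim\kappa_du^d$ whenever $u\to\infty$ and $u=o(n^{1/d})$.

Put $\rho_0=(d!\,\kappa_d\beta)^{1/(d+1)}$. Then $\rho_0\to0$ and $1/\rho_0=o(n^{1/d})$. By dominated convergence,
\[
\beta\int_0^\infty e^{-s\rho_0u}b(u)\,du\to s^{-(d+1)}\qquad\text{for each fixed }s>0 .
\]
Thus $\rho\sim\rho_0$. Since $R\sim n^2/f\to\infty$, the claim follows from (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scaling}(d)]
Let $M$ be the cluster size. By \eqref{eq:pi} and \eqref{eq:cluster}, $b(u)=\Theta(\min\{e^u,M\})$. Also $\beta=n^{-\delta+o(1)}$ and $R=n^{1-\delta+o(1)}$. Iterating \eqref{eq:lin} gives
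\[
R\,m(t)=\sum_{k\ge1}\beta^k\int_{u_1+\dots+u_k\le t}b(u_1)\cdots b(u_k)\,du_1\cdots du_k ,
\]
where the $u_j$ are nonnegative. Let $t=s\ln n$ with $s>0$ fixed. For fixed $k$, the $k$th term is $n^{\min\{s,k\xi\}-k\delta+o(1)}$. The upper bound holds because the integrand is at most $\min\{e^t,M^k\}$. The lower bound follows by restricting each $u_j$ to $[t/k-1,t/k]$. For a fixed integer $k_0>s/\delta$, the terms with $k\ge k_0$ sum to at most $e^t\sum_{k\ge k_0}(\beta t)^k=o(1)$.

Put $k_*=\lceil(1-\delta)/(\xi-\delta)\rceil$ and $s_*=1-\delta+k_*\delta$, and recall that the ratio is not an integer. If $s<s_*$, every exponent $\min\{s,k\xi\}-k\delta$ is below $1-\delta$, so $m(s\ln n)\to0$. If $s>s_*$, the exponent for $k=k_*$ exceeds $1-\delta$, so $m(s\ln n)\to\infty$. Hence $t_*\sim s_*\ln n$ and $D=o(\ln n)$. Since $s_*=1+\delta\lfloor(1-\delta)/(\xi-\delta)\rfloor$, Theorem~\ref{thm:window} gives the claim.
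\end{proof}

\begin{thebibliography}{99}

\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser. Real-time status: How often should one update? In \emph{Proc. IEEE Infocom}, 2012.

\bibitem{yates} R. D. Yates. The age of gossip in networks. In \emph{Proc. IEEE ISIT}, 2021.

\bibitem{clustered} B. Buyukates, M. Bastopcu, and S. Ulukus. Version age of information in clustered gossip networks. \emph{IEEE J. Sel. Areas Inf. Theory}, 3(1):85--97, 2022.

\bibitem{renewal} A. Srivastava and S. Ulukus. Age of gossip in ring networks with non-Poisson updates. arXiv:2605.05152, 2026.

\bibitem{mm} T. J. Maranzatto and M. Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710, 2024.

\bibitem{exchange} A. Srivastava and S. Ulukus. Mobility in age-based gossip networks. In \emph{Proc. Allerton}, 2024.

\bibitem{drone} A. Srivastava and S. Ulukus. Age of gossip with cellular drone mobility. arXiv:2601.05983, 2026.

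\bibitem{ha} I. Hasan and A. Arafa. Version age of information with contact mobility in gossip networks. arXiv:2509.15184, 2025.

\bibitem{ball} F. Ball, D. Mollison, and G. Scalia-Tomba. Epidemics with two levels of mixing. \emph{Ann. Appl. Probab.}, 7(1):46--89, 1997.

\bibitem{chaintreau} A. Chaintreau, J.-Y. Le Boudec, and N. Ristanovic. The age of gossip: Spatial mean field regime. In \emph{Proc. ACM Sigmetrics}, 2009.

\bibitem{aldous} D. J. Aldous. When knowing early matters: Gossip, percolation and Nash equilibria. arXiv:1005.4846, 2010.

\bibitem{cd} S. Chatterjee and R. Durrett. Asymptotic behavior of Aldous' gossip process. \emph{Ann. Appl. Probab.}, 21(6):2447--2482, 2011.

\bibitem{br} A. D. Barbour and G. Reinert. Asymptotic behaviour of gossip processes and small world networks. arXiv:1202.5895, 2012.

\bibitem{kr} D. Keliger and B. R\'ath. Concentration and mean field approximation results for Markov processes on large networks. arXiv:2408.16908, 2024.

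\bibitem{aldousweak} D. J. Aldous. Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. \emph{ALEA}, 13:925--940, 2016.

\bibitem{janson} S. Janson. One, two and three times $\log n/n$ for paths in a complete graph with random weights. \emph{Combin. Probab. Comput.}, 8(4):347--361, 1999.

\bibitem{richardson} D. Richardson. Random growth in a tessellation. \emph{Proc. Cambridge Philos. Soc.}, 74:515--528, 1973.

\bibitem{cox} J. T. Cox and R. Durrett. Some limit theorems for percolation processes with necessary and sufficient conditions. \emph{Ann. Probab.}, 9(4):583--603, 1981.

\end{thebibliography}

\end{document}
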